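# On the Cost of Condensing Update Sequences Based on Causal Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter, Fink, Sabbatini, and Tompits compile a sequence of $n$ extended logic programs into a single program, using one new atom per rule and $n$ copies of every atom. We determine how far the number of new atoms can be reduced. Consider finite propositional sequences in which at most $m$ atoms occur in rule heads with both signs. Such a sequence is to be replaced by one of length $k\le n$ that behaves in the same way under further updates. The new size must be polynomial of degree $g\le m$ in the old one, with coefficients that may depend on $m$, $n$, and $k$. We show that, for fixed $g$ and growing $n/k$,
$$(1+o(1))\,\lceil m/g\rceil\,\log_3 (n/k)$$
new atoms are necessary and sufficient in the worst case. The lower bound uses no complexity assumption and only one further update, which consists of facts. Without new atoms, shortening a sequence by a single program can force exponential size. We also treat minimal and strictly minimal answer sets of sequences with $h$ head atoms. For fixed degree and large $n$, translating them into one program that respects input facts takes $3^{h\pm O(\log h)}\log n$ new atoms.

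## 1 Introduction

### 1.1 Motivation and Context

An agent whose knowledge is a logic program accumulates, over time, a sequence $\mathbf P=(P_1,\dots,P_n)$ of programs. Under causal rejection, a rule of this sequence stays in force until a later rule contradicts it. Eiter et al. (2002) formalize this idea through the *update program* $\mathbf P_\lhd=P_1\lhd\dots\lhd P_n$, an extended logic program (ELP) over a larger alphabet. They point out that their construction gets by with few kinds of rules and new atoms. They also study *iterativity*, that is, whether the compiled program can take the place of the history when further updates arrive.

Both topics lead to a quantitative question. An agent can keep track of priorities by retaining several programs, by introducing new atoms, or by writing more rules. How much of one resource is needed when the other two are limited? The complexity analysis of Eiter et al. does not tell, since reasoning is equally hard for one program and for many. Later work removes the new atoms by moving to richer languages (Osorio & Cuevas, 2007; Slota & Leite, 2013). Here we stay with ELPs and determine the trade-off.

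### 1.2 Main Contributions

Call an atom $A$ *contested* if both $A$ and $\neg A$ are rule heads. All results concern finite propositional programs.

(1) We reduce any sequence of length $n$ with $m$ contested atoms to length $k$, preserving its behavior under all further updates. For each $g\le m$, the construction has polynomial size of degree $g$ and uses about $\lceil m/g\rceil\log_3(n/k)$ new atoms. This number does not depend on the number of rules.

(2) We prove that this number is optimal for fixed $g$ and growing $n/k$, including the ceiling and the base of the logarithm (Theorem 1). The lower bound applies to every translation that remains correct when input facts are added, as $\mathbf P_\lhd$ does. For $k=1$, it also covers disjunctive programs.

(3) With the same requirement and no new atoms, sequences of length $n$ can be exponentially more succinct than those of length $n-1$, for every $n\ge2$. One contested atom suffices (Theorem 4).

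(4) For minimal and strictly minimal answer sets of sufficiently long sequences, translations of fixed polynomial degree need a number of new atoms that is exponential in the number of head atoms. We determine the base of this exponential (Theorem 6).

We make no claim about translations that only preserve the present answer sets and need not respect added facts.

### 1.3 Structure of the Paper

Section 2 recalls the semantics. Section 3 states the main theorem and gives the construction, and Section 4 proves the lower bounds. Section 5 treats the refined semantics. Earlier work and the origins of our methods are discussed in Section 6, and Section 7 concludes. The two upper bounds are verified in the appendix.

## 2 Preliminaries

A *literal* is an atom $A$ or its strong negation $\neg A$, and $\neg L$ is the complement of the literal $L$. A *rule* $r$ has the form $H(r)\leftarrow B(r)$. Its head is a literal, or is absent if $r$ is a *constraint*. Its body consists of literals, which form $B^+(r)$, and of expressions $\mathit{not}\,L$. The rule is *about* $A$ if its head is $A$ or $\neg A$. An ELP is a finite set of rules. An *interpretation* is a consistent set of literals, and we also read it as a set of facts. A rule is *applicable* in an interpretation $S$ if its body is true in $S$. Answer sets of programs are the consistent answer sets of Gelfond and Lifschitz (1991).

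An *update sequence* of length $n$ is a tuple $\mathbf P=(P_1,\dots,P_n)$ of ELPs. Occurrences of a rule in different programs are distinguished, and a rule of $P_i$ has *index* $i$. The *size* of $\mathbf P$ is $\|\mathbf P\|=\sum_r(1+|B(r)|)$. We write $(\mathbf P,\mathbf R)$ for concatenation.

Rejection is defined by downward induction on the index. A rule is *rejected* in $S$ if it is applicable and some applicable, unrejected rule of higher index has the complementary head. Then $S$ is an *answer set* of $\mathbf P$ if it is an answer set of the unrejected rules. By Theorem 4 of Eiter et al. (2002), this agrees with the definition through $\mathbf P_\lhd$. The collection of answer sets is denoted by $\mathcal U(\mathbf P)$.

The *level* of an atom $A$ in $S$ is the greatest index of an applicable rule about $A$, or $0$ if there is none. The applicable rules about $A$ with that index are its *top rules*.

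**Lemma 1.** *An interpretation $S$ belongs to $\mathcal U(\mathbf P)$ iff the following conditions hold:*

- **(C)** *no constraint is applicable in $S$;*
- **(T)** *the head of every top rule is in $S$;*
- **(F)** *$S$ can be ordered so that each $L\in S$ is the head of an applicable rule $r$ such that all members of $B^+(r)$ precede $L$.*

*In this case, the rejected rules are exactly the rules that are false in $S$.*

*Proof.* Constraints and top rules are never rejected, so an answer set satisfies (C) and (T). The order in which its literals are derived from the reduct gives (F).

Conversely, assume the three conditions. Let $r$ be applicable with head $L\notin S$. By (T), the top rules about its atom have head $\neg L$ and a higher index, so $r$ is rejected. Consequently, no rule whose head is in $S$ is rejected. Thus $S$ satisfies all unrejected rules, and (F) derives $S$ from their reduct. ∎

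## 3 Condensing Update Sequences

### 3.1 Basic Notions and Main Result

**Definition 1.** Let $\mathbf Q$ be a sequence over the atoms of $\mathbf P$ and a set $Z$ of *new* atoms. Consider the equation
$$\mathcal U(\mathbf P,\mathbf R)=\{S\setminus(Z\cup\neg Z)\mid S\in\mathcal U(\mathbf Q,\mathbf R)\}.$$
We call $\mathbf Q$ a *condensation* of $\mathbf P$ if it holds for every, possibly empty, sequence $\mathbf R$ that avoids $Z$. We call $\mathbf Q$ a *translation* of $\mathbf P$ if it holds whenever $\mathbf R$ is a single consistent set of facts over those atoms of $\mathbf P$ that occur in no head of $\mathbf P$.

Every condensation is a translation. The update program is a translation as well, since its rule bodies refer to the original atoms and the added facts conflict with no rule of $\mathbf P$. However, it need not be a condensation.

**Example 1.** Let $P_1=\{r\colon a\leftarrow\}$, $P_2=\{\neg a\leftarrow\}$, and $P_3=\{a\leftarrow a\}$. Eiter et al. (2002) observe that $\{a\}$ is an answer set of $(P_1,P_2,P_3)$. In their notation, every answer set of $(P_1\lhd P_2,P_3)$ contains $\neg a_2$ and $\mathit{rej}(r)$, and hence lacks $a_1$. The only rules with head $a$ are $a\leftarrow a_1$ and $a\leftarrow a$, so (F) excludes $a$.

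No $P_i$ in this example contains conflicting rules. The iterativity results stated as Theorems 6 and 7 in the arXiv version of that paper therefore need a further hypothesis. We do not use them.

**Definition 2.** For real $\gamma\ge1$, let $\tau_\gamma(m,n,k)$ be the least $t$ for which there is a constant $c=c(m,n,k,\gamma)$ with the following property. Every sequence $\mathbf P$ of length $n$ with at most $m$ contested atoms has a condensation of length $k$ with at most $t$ new atoms and size at most $c(\|\mathbf P\|+1)^\gamma$.

Given integers $1\le g\le m$ and $1\le k\le n$, we use the following abbreviations throughout:
$$b=\lceil m/g\rceil,\qquad \lambda=\log_3(n/k),\qquad \delta=\log_3(1+\lambda)+4\log_3 g+5 .$$

**Theorem 1.** *Let $m\ge1$, $1\le k\le n$, $\gamma\ge1$, and $g=\min(\lfloor\gamma\rfloor,m)$. Then*
$$b(\lambda-\delta)\;\le\;\tau_\gamma(m,n,k)\;\le\;b(\lambda+\delta).$$
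*The lower bound also holds for translations. The upper bound holds with $c$ polynomial in $m$ and $n$.*

For instance, a single program of linear size needs about $m\log_3n$ new atoms. Allowing size $\|\mathbf P\|^{1.99}$ does not change this leading term, whereas quadratic size halves it for even $m$.

### 3.2 The Construction

Among the $3^s$ interpretations over $s$ *code atoms*, at least $3^s/(s+1)$ have the same cardinality. We use such interpretations as *code words*, so that no code word contains another. For an interpretation $W$ over the code atoms, let $\overline W$ consist of $\mathit{not}\,L$ for all code literals $L\notin W$. Thus $\overline W$ is true in $S$ iff the code literals of $S$ all belong to $W$.

Split the contested atoms of $\mathbf P$ into at most $b$ groups of at most $g$ atoms. A *selection* for a group $\Gamma$ is a set $\rho$ of rules of $\mathbf P$ about pairwise distinct atoms of $\Gamma$. It may be empty. Its body $B(\rho)$ is the union of their bodies, and its *weight* is the sum of their indices. Write this weight as $k\,q(\rho)+j(\rho)$ with $0\le j(\rho)<k$. Then $q(\rho)<M$, where $M=\lfloor gn/k\rfloor+1$.

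Each group receives its own code atoms, code words $W_0,\dots,W_{M-1}$, and one more new atom $\mathit{ok}$.

**Definition 3.** The sequence $\mathbf P^{k,g}=(Q_1,\dots,Q_k)$ has the following rules. Items (i)–(iv) are placed in $Q_1$, and items (iii)–(v) are formed for each group.

(i) All constraints of $\mathbf P$, and all its rules about uncontested atoms.

(ii) For each rule $L\leftarrow B$ of $\mathbf P$ about a contested atom, the rule $L\leftarrow B,\ \mathit{not}\,\neg L$.

(iii) For each $q<M$ and $L\in W_q$, the rule $L\leftarrow\overline{W_q}$.

(iv) The constraint $\leftarrow\mathit{not}\,\mathit{ok}$ and, for each selection $\rho$,
$$\mathit{ok}\leftarrow B(\rho),W_{q(\rho)};\qquad\qquad \leftarrow B(\rho),W_q\quad\text{for all }q<q(\rho).$$

(v) For each selection $\rho$ and each $r\in\rho$, the rule $H(r)\leftarrow B(\rho),W_{q(\rho)}$, placed in $Q_{j(\rho)+1}$.

The idea is that an applicable selection of greatest weight consists of top rules. It is therefore enough to know the sum of the levels in each group. The new atoms hold the quotient of this sum by $k$, and causal rejection among the $k$ programs handles the remainder.

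**Theorem 2.** *For $1\le g\le m$ and $1\le k\le n$, the sequence $\mathbf P^{k,g}$ is a condensation of $\mathbf P$. It can be built with at most $b(\lambda+\delta)$ new atoms and size at most $\mathrm{poly}(m,n)\cdot(\|\mathbf P\|+1)^g$.*

*Proof.* See Appendix A.1. ∎

## 4 Lower Bounds

### 4.1 The Hard Sequences

Take *input atoms* $x_{i,\ell,p}$ and $y_{i,\ell,p}$ for $1\le i\le m$, $1\le\ell\le2n$, and $1\le p\le N$. The two atoms with the same subscripts form a *pair*. The $N$ pairs with given $i$ and $\ell$ form *block* $(i,\ell)$, which lies in *row* $i$.

An *input* $X$ contains exactly one of $A$ and $\neg A$ for each input atom $A$. A pair is *full* if both of its atoms are in $X$. The *height* of row $i$ is the greatest $\ell$ such that block $(i,\ell)$ has a full pair, or $0$ if there is none. The input is *odd* if all $m$ heights are odd.

Let $\mathbf H(m,n,N)=(H_1,\dots,H_n)$, where $H_j$ contains, for all $i$ and $p$, the rules
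$$a_i\leftarrow x_{i,2j-1,p},\,y_{i,2j-1,p};\qquad\qquad\neg a_i\leftarrow x_{i,2j,p},\,y_{i,2j,p}.$$
This sequence has $m$ contested atoms and size $6mnN$. By Lemma 1, $X\cup\{a_1,\dots,a_m\}$ is an answer set of $(\mathbf H,X)$ iff $X$ is odd.

**Definition 4.** Let $\mathbf Q$ be a sequence over the input atoms and $d$ further *internal* atoms, and let $\mathcal I$ be a set of interpretations over the internal atoms. We call $(\mathbf Q,\mathcal I)$ a *recognizer* if, for every input $X$,
$$X\text{ is odd}\quad\text{iff}\quad X\cup I\in\mathcal U(\mathbf Q,X)\text{ for some }I\in\mathcal I .$$

A translation of $\mathbf H$ with $t$ new atoms is a recognizer with $d=m+t$ and $|\mathcal I|=3^t$: let $\mathcal I$ consist of the interpretations that contain all $a_i$.

### 4.2 Two Lemmas

We first describe how an answer set can be lost when the input changes. Let $\mathbf Q$ have length $k$. The *guard* of a rule is the part of its body that mentions input atoms.

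Fix an interpretation $I$ over the internal atoms. A constraint, or a rule about an internal atom, is *dangerous* if its body apart from the guard is true in $I$ and it has no head in $I$. We partition the dangerous rules into
$$K=d(k-1)+1$$
possibly empty sets, called the *threats* to $I$. For each internal atom $A$ and each $j<k$, one threat consists of the dangerous rules about $A$ in $Q_j$. The last threat consists of the dangerous constraints and the dangerous rules of $Q_k$. A threat is *active* at $X$ if one of its guards is true in $X$.

**Lemma 2.** *Let $X\cup I\in\mathcal U(\mathbf Q,X)$. There is a set $\Delta$ of at most $2d$ rules of $\mathbf Q$, whose guards are true in $X$, with the following property. If these guards are true in an input $X'$ and $X'\cup I\notin\mathcal U(\mathbf Q,X')$, then some threat to $I$ is inactive at $X$ and active at $X'$.*

*Proof.* Put into $\Delta$ the rule that (F) provides for each literal of $I$. Add one top rule for each internal atom of positive level.

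Let $X'$ be as in the statement. Then $X'\cup I$ satisfies (F): list $X'$ first and keep the order of $I$. It satisfies (T) on input atoms, because $X'$ is the last program. Hence (C) fails, or (T) fails for an internal atom $A$.

By (C) and (T), the last threat is inactive at $X$, so we are done if it is active at $X'$. Otherwise, the failure is caused by a top rule about $A$ of some index $j<k$, and the threat for $A$ and $j$ is active at $X'$. Since the rules of $\Delta$ remain applicable, $j$ is at least the level of $A$ in $X\cup I$. By (T), this threat is inactive at $X$. ∎

The second lemma adapts the coding argument of Paturi, Pudlák, and Zane (1999). Let $V=\{0,\dots,2n\}^m$, ordered coordinatewise, and let $e_i$ be the $i$-th unit vector. A point of $V$ is *odd* if all its coordinates are odd, so there are $n^m$ odd points. We write $v|_J$ for $v$ with the coordinates outside $J$ set to zero.

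A function $f\colon V\to\{0,1\}$ is *$g$-local* if it is monotone and $f(v)=1$ implies $f(v|_J)=1$ for some $J$ with $|J|\le g$. An odd point $u$ is *pinned* by a family of functions if, for every $i$, some member $f$ satisfies $f(u)=0$ and $f(u+e_i)=1$.

**Lemma 3.** *Let $1\le g\le m$. The number of odd points pinned by $K$ given $g$-local functions is at most*
$$gm\binom mb\binom{K+b-1}{b}\,n^{m-b}.$$

*Proof.* For each pinned $u$ and each $i$, choose a member $f$ and a set $J(u,i)$ of at most $g$ coordinates such that $f(u)=0$ and $f((u+e_i)|_{J(u,i)})=1$. Monotonicity gives $i\in J(u,i)$.

Order the coordinates uniformly at random, and call $i$ *forced* for $u$ if it comes last in $J(u,i)$. The number $Y$ of forced coordinates satisfies
$$b-1+\frac1g\;\le\;\frac mg\;\le\;\mathbb E[Y]\;\le\;b-1+m\Pr[Y\ge b].$$
Hence there is an order for which at least a fraction $1/(gm)$ of the pinned points have $b$ or more forced coordinates. We may assume that this order is $1,\dots,m$, and we count these points.

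Let $\Phi$ be the sum of the $K$ functions, and let $u^{[i]}=(u_1,\dots,u_i,0,\dots,0)$. If $i$ is forced, the function chosen for $u$ and $i$ is $0$ at $u^{[i]}$ and $1$ at $u^{[i]}+e_i$. Thus
$$\Phi(u^{[i]})<\Phi(u^{[i]}+e_i)\le K .$$
It follows that $u_i$ is the greatest $\ell$ with $\Phi(u_1,\dots,u_{i-1},\ell,0,\dots,0)\le\Phi(u^{[i]})$.

So $u$ can be reconstructed, from left to right, from a set of $b$ forced coordinates, the values $\Phi(u^{[i]})$ at these coordinates, and the other $m-b$ entries of $u$. The values of $\Phi$ form a nondecreasing sequence in $\{0,\dots,K-1\}$. The three items therefore have at most $\binom mb$, $\binom{K+b-1}b$, and $n^{m-b}$ possibilities, respectively. ∎

### 4.3 The Trade-off

The next proof uses a random family of inputs to turn the threats of a small recognizer into local functions.

**Theorem 3.** *Let $(\mathbf Q,\mathcal I)$ be a recognizer of length $k$ with $d$ internal atoms and at most $z\ge1$ rules. Put*
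$$w=2mn+\lceil\log_2 (8z)\rceil,\qquad\varepsilon=(2d+m)\,w/N .$$
*Let $1\le g\le m$, and suppose that $g=m$ or $8z(w/N)^{g+1}\le1$. Then*
$$(1-2\varepsilon)\,n^b\;\le\;|\mathcal I|\cdot gm\binom mb\binom{d(k-1)+b}{b}.$$

*Proof.* We first fix some choices. For each odd input $X$, choose $I(X)\in\mathcal I$ with $X\cup I(X)\in\mathcal U(\mathbf Q,X)$, and a set $\Delta(X)$ as in Lemma 2. Whenever some threat to $I(X)$ is inactive at $X$ and active at an input $X'$, choose a rule $r(X,X')$ of such a threat whose guard is true in $X'$.

*The random inputs.* In every pair, make one atom true and the other false. In every block, mark one pair as *special*. All these choices are uniform and independent. For $v\in V$, obtain $X_v$ by making the special pair of block $(i,\ell)$ full whenever $\ell\le v_i$. The heights of $X_v$ are then given by $v$. The special pairs of the blocks with $\ell>v_i$ are said to lie *above* $v$.

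A rule *touches* a pair if its guard mentions an atom of that pair. It is *narrow* if it touches at most $w$ pairs. Consider the following two properties.

(a) Every rule whose guard is true in some $X_v$ is narrow.

(b) Every narrow rule touches special pairs in at most $g$ rows.

Given the special pairs, a rule that is not narrow touches more than $w-2mn$ other pairs. These have the same values in all $X_v$, and each of them independently falsifies the guard with probability at least $1/2$. So (a) fails with probability at most $z\,2^{2mn-w}\le1/8$. Property (b) is trivial if $g=m$. Otherwise, it fails with probability at most $z\binom w{g+1}N^{-(g+1)}\le1/8$.

*Spoiled points.* Call an odd point $u$ *spoiled* if

- a narrow rule of $\Delta(X_u)$ touches a special pair above $u$; or
- for some $i$, the rule $r(X_u,X_{u+e_i})$ is defined, is narrow, and touches a special pair above $u+e_i$.

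The positions of the special pairs above $u$ are independent of $X_u$. Those above $u+e_i$ are independent of $(X_u,X_{u+e_i})$. Each of the at most $2d+m$ rules in question therefore spoils $u$ with probability at most $w/N$, and $u$ is spoiled with probability at most $\varepsilon$. By Markov's inequality, more than $2\varepsilon n^m$ points are spoiled with probability at most $1/2$. We can thus fix an outcome in which (a) and (b) hold and at least $(1-2\varepsilon)n^m$ odd points are unspoiled.

*Local functions.* For a threat $\Theta$, let $f_\Theta(v)=1$ iff some rule of $\Theta$ has a guard that is true in $X_{v'}$ for all $v'\ge v$. This function is monotone. Suppose that a rule $r$ witnesses $f_\Theta(v)=1$. By (a) and (b), the truth of its guard in $X_{v'}$ depends only on the coordinates of $v'$ in a set $J$ with $|J|\le g$. Every $v'\ge v|_J$ agrees on $J$ with some point $v''\ge v$, so $r$ also witnesses $f_\Theta(v|_J)=1$. Hence $f_\Theta$ is $g$-local.

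*Unspoiled points are pinned.* Let $u$ be unspoiled, let $I=I(X_u)$, and take any $i$. The inputs $X_u$ and $X_{u+e_i}$ differ only in one special pair above $u$. The rules of $\Delta(X_u)$ are narrow by (a), so they do not touch this pair, and their guards remain true. As $X_{u+e_i}$ is not odd, $X_{u+e_i}\cup I$ is not an answer set.

By Lemma 2, the rule $r(X_u,X_{u+e_i})$ is defined, and it belongs to a threat $\Theta$ that is inactive at $X_u$. Thus $f_\Theta(u)=0$. This rule is narrow by (a), so it touches no special pair above $u+e_i$. Thus $f_\Theta(u+e_i)=1$.

Every unspoiled point is therefore pinned by the $K$ functions belonging to some $I\in\mathcal I$. Apply Lemma 3 to each $I$ and divide by $n^{m-b}$. ∎

**Corollary 1.** *In Theorem 3, suppose in addition that $k\le n$, $d\le m+t$, $|\mathcal I|\le3^t$, and $\varepsilon\le1/4$. Then $t\ge b(\lambda-\delta)$.*

*Proof.* Let $\theta=t/b$. Since $m\le gb$, we have $2gm\le(2g^2)^b$ and $d(k-1)+b\le bkg(1+\theta)$. Use $\binom xb\le(3x/b)^b$ and take $b$-th roots to obtain
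$$n\;\le\;2g^2\cdot3^\theta\cdot3g\cdot3kg(1+\theta).$$
Hence $\lambda\le\theta+\log_3(1+\theta)+4\log_3g+3$. If $\theta\ge\lambda$, there is nothing to prove. Otherwise, $\log_3(1+\theta)\le\log_3(1+\lambda)$, and so $\theta\ge\lambda-\delta$. ∎

*Proof of Theorem 1.* The upper bound is Theorem 2. For the lower bound, fix $m,n,k,t,c$. Suppose that every $\mathbf H(m,n,N)$ has a translation of length $k$ with at most $t$ new atoms and size at most $z=c(6mnN+1)^\gamma$. As $N$ grows, $w=O(\log N)$, so $\varepsilon$ tends to $0$. If $g<m$, then $\gamma<g+1$, so $8z(w/N)^{g+1}$ tends to $0$ as well. Corollary 1 applies for large $N$. ∎

If the constant $c$ is absolute, hard sequences of size polynomial in $m$ and $n$ suffice. For example, fix $g$, allow size $c\|\mathbf H\|^g$, and take $k=1$, $n=m$, and $N=m^{4g+3}$. Then $w=O(m^2)$ and $z(w/N)^{g+1}=O(1/m)$. Either $t>m^2$ or Corollary 1 applies for large $m$. Thus $\Omega(m\log m)$ new atoms are needed for a sequence of size $6m^{4g+5}$.

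### 4.4 Further Consequences

If only a few new atoms are allowed, the size becomes exponential.

**Theorem 4.** *If $3^t\big((t+1)(k-1)+1\big)<n$, then every translation of $\mathbf H(1,n,N)$ of length $k$ with $t$ new atoms has at least*
$$2^{\,N/(2n(2t+3))-2n-4}$$
*rules. In particular, for $n\ge2$, shortening this sequence of size $6nN$ to length $n-1$ without new atoms takes at least $2^{N/(6n)-2n-4}$ rules.*

*Proof.* Apply Theorem 3 with $m=g=b=1$ and $d=t+1$, where $z$ is the number of rules. It gives $(1-2\varepsilon)n\le n-1$, so $w\ge N/(2n(2t+3))$. On the other hand, $w\le2n+\log_2z+4$. ∎

Disjunction in rule heads does not avoid the trade-off. For a disjunctive program $Q$ in the sense of Gelfond and Lifschitz (1991), define translations and recognizers by reading $\mathcal U(Q,X)$ as the collection of answer sets of $Q\cup X$.

**Theorem 5.** *Theorem 3 and Corollary 1 hold for disjunctive programs, with $k=1$ and $\varepsilon=(2^d+m)w/N$. Consequently, the lower bound of Theorem 1 for $k=1$ holds for disjunctive translations.*

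*Proof.* Replace each input literal $L$ in a head by $\mathit{not}\,L$ in the body. This does not change the answer sets of $Q\cup X$ for any input $X$, since every consistent model of a reduct has input part $X$.

The set $X\cup I$ is an answer set iff it satisfies $Q$ and, for every $I'\subsetneq I$, the set $X\cup I'$ violates some rule of the reduct. Let $\Delta$ contain the original of one such rule for each $I'$, so that $|\Delta|\le2^d$. Let the single threat consist of the rules whose head is disjoint from $I$ and whose body apart from the guard is true in $I$. It is inactive at $X$. If the guards of $\Delta$ are true in $X'$, then $X'\cup I$ can fail to be an answer set only if this threat is active at $X'$.

This is Lemma 2 with $2^d$ in place of $2d$. The subsequent proofs use the semantics only through that lemma. ∎

## 5 Minimal and Strictly Minimal Answer Sets

Eiter et al. (2002) refine their semantics in two ways. An answer set $S$ is *minimal* if no answer set rejects a proper subset of the rules that $S$ rejects. An answer set $S'$ is *preferred* to $S$ if, in the last program where their rejected rules differ, $S'$ rejects a proper subset of what $S$ rejects. An answer set is *strictly minimal* if none is preferred to it. Strictly minimal answer sets are minimal.

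A *translation of the minimal answer sets* is defined as in Definition 1, with the minimal answer sets of $(\mathbf P,\mathbf R)$ on the left-hand side. Consider sequences of length $n$ in which at most $h$ atoms occur in heads. Let $\mu_\gamma(h,n)$ be the least number of new atoms with which all of them have such a translation into one ELP of size at most $c(\|\mathbf P\|+1)^\gamma$, for some $c=c(h,n,\gamma)$.

For ordinary answer sets, $O(h\log n)$ new atoms suffice by Theorem 2. The refinements need exponentially more.

**Theorem 6.** *For every $\gamma\ge1$ there are $c_1,c_2,n_0>0$ such that, for all $h\ge5$ and $n\ge n_0$,*
$$c_1\,\frac{3^h}{h}\,\log n\;\le\;\mu_\gamma(h,n)\;\le\;c_2\,h\,3^h\log n .$$
*The same bounds hold for strictly minimal answer sets. In both cases, the lower bound also holds for disjunctive translations.*

*Proof.* The upper bound is proved in Appendix A.2. For the lower bound we build a sequence of length $n+1$; this shift affects only the constants.

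Take $h-2$ code atoms and code words $W_1,\dots,W_m$, where $m=\lceil3^{h-2}/(h-1)\rceil$. Then $m\ge h$, and all these words are nonempty. Let $a$ and $\mathit{nil}$ be two more atoms, and use the input atoms of Section 4.1. The sequence $\mathbf G=(G_1,\dots,G_{n+1})$ has the following rules, for all $i$, $p$, and $1\le j\le n$:
$$
\begin{array}{ll}
\text{in }G_1: & a\leftarrow\ ;\qquad \leftarrow\mathit{not}\,a;\qquad \neg a\leftarrow\mathit{nil};\qquad \mathit{nil}\leftarrow\overline{\emptyset};\\
 & L\leftarrow\overline{W_i},\ \mathit{not}\,\mathit{nil}\quad\text{for }L\in W_i;\\
\text{in }G_j: & \neg a\leftarrow\overline{W_i},\ x_{i,2j-1,p},\ y_{i,2j-1,p};\\
\text{in }G_{j+1}: & a\leftarrow\overline{W_i},\ x_{i,2j,p},\ y_{i,2j,p};\\
\text{in }G_{n+1}: & a\leftarrow\mathit{nil}.
\end{array}
$$

Let $X$ be an input. Every answer set of $(\mathbf G,X)$ contains $X$ and $a$. If it has no code literal, it contains $\mathit{nil}$ by (T). Otherwise, (F) shows that it lacks $\mathit{nil}$ and that its code literals lie in some $W_i$, and (T) shows that they exhaust $W_i$. The only candidates are thus
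$$S_0=X\cup\{a,\mathit{nil}\}\qquad\text{and}\qquad S_i=X\cup\{a\}\cup W_i\quad(1\le i\le m).$$

All candidates satisfy (C) and (F), as well as (T) for the atoms other than $a$. The set $S_0$ is always an answer set, because the top rules about $a$ lie in $G_{n+1}$, where every head is $a$. In $S_i$, the applicable rules about $a$ are the fact and the rules for the full pairs of row $i$. Hence $S_i$ is an answer set iff row $i$ has even height.

Every rule that is false in $S_i$ is also false in $S_0$, and $\neg a\leftarrow\mathit{nil}$ is false in $S_0$ only. By Lemma 1, $S_0$ is not minimal if some $S_i$ is an answer set. Otherwise, it is the only answer set. So $S_0$ is minimal iff it is strictly minimal iff $X$ is odd.

A translation with $t$ new atoms is therefore a recognizer with $d=h+t\le m+t$ and $|\mathcal I|=3^t$. For fixed $h$ and $n$, we have $\|\mathbf G\|=O(N)$. Let $g=\min(\lfloor\gamma\rfloor,m)$ and let $N$ grow, as in the proof of Theorem 1. Corollary 1, or Theorem 5 in the disjunctive case, gives $t\ge\lceil m/g\rceil(\log_3n-\delta)$. Once $n$ exceeds a bound depending only on $\gamma$, this is at least $(m/2\gamma)\log_3n$. ∎

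## 6 Relations to Other Work

### 6.1 Compiling Updates

The closest work is that of Slota and Leite (2013). For two semantics based on causal rejection, they condense a sequence into a nested program, or into a disjunctive program with default negation in heads. They use no new atoms and perform further updates with operators designed for these languages. Earlier, Osorio and Cuevas (2007) removed the new atoms for sequences of two programs, also in a richer language. Rules of the form (ii) in Definition 3 occur in their paper. Our lower bounds do not apply to nested rule bodies.

A condensation without new atoms is a strongly equivalent sequence in the sense of Eiter et al. (2005), who show that this equivalence is coNP-complete. Lemma 1 is a variant of the description of updates by overriding (Buccafurri, Faber, & Leone, 1999; Eiter et al., 2002). We know of no earlier result that relates the length of an update sequence, its size, and the number of new atoms by matching bounds.

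### 6.2 Origins of the Methods

Recording a sum in place of individual answers is a familiar device from bounded-query complexity (cf. Beigel, 1991). Janhunen (2006) stores ranks of atoms in logarithmically many new atoms. A single row of $\mathbf H$ computes a blockwise version of the odd-max-bit function of Beigel (1994), composed with conjunctions as by Buhrman, Vereshchagin, and de Wolf (2007). The argument behind Theorem 4 is akin to the oracle separations of the Boolean hierarchy (Cai et al., 1988).

The random order and the forced coordinates in Lemma 3 come from Paturi, Pudlák, and Zane (1999). Emdin et al. (2022) use their lemma to trade auxiliary variables against clauses in CNF encodings of parity. In a CNF, a violated clause is always fatal, whereas in an update sequence a later rule may excuse a violation. The function $\Phi$ in Lemma 3 accounts for this, and it is the source of the quotient $n/k$.

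## 7 Conclusion

We determined, to leading order for fixed degree and growing $n/k$, how many new atoms are needed to shorten an update sequence at polynomial cost. The same number is needed for respecting input facts as for respecting all further updates. Without new atoms, each additional program can save an exponential amount of space. For minimal and strictly minimal answer sets, the dependence on the number of head atoms is exponential.

Three questions remain open. The first is the exact lower-order term in Theorem 1, whose lower bound is vacuous when $n/k$ is small compared with $g^4$. The second is the gap of a factor $h^2$ in Theorem 6. The third is whether comparable bounds hold when only the present answer sets must be preserved.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

Write $\mathbf Q=\mathbf P^{k,g}$, and let $\mathbf R$ avoid the new atoms. Let $S$ be an interpretation without new atoms. For each group $\Gamma$, let $\sigma_\Gamma$ be the sum of the levels of its atoms, taken in $S$ with respect to $\mathbf P$ alone. This is the greatest weight of a selection whose body is true in $S$. The selections that attain it are those that pick one top rule of $\mathbf P$ for each atom of $\Gamma$ of positive level. Let $\hat S$ extend $S$ by $W_{\lfloor\sigma_\Gamma/k\rfloor}\cup\{\mathit{ok}\}$ for every group.

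*Every answer set of $(\mathbf Q,\mathbf R)$ has the form $\hat S$.* Fix a group. By (F) and item (iii), the code literals of the answer set lie in some $W_q$. All rules about code atoms are in $Q_1$, so (T) shows that these literals exhaust $W_q$. By (C), $\mathit{ok}$ is true. By (F), some selection with a true body then has $q(\rho)=q$, and by (C), none has $q(\rho)>q$. Hence $q=\lfloor\sigma_\Gamma/k\rfloor$.

It remains to show that each condition of Lemma 1 holds for $\hat S$ and $(\mathbf Q,\mathbf R)$ iff it holds for $S$ and $(\mathbf P,\mathbf R)$.

*Condition (C).* The constraints of item (iv) are not applicable in $\hat S$. All other constraints are common to the two sequences.

*Condition (T).* It holds for the new atoms in $\hat S$. Let $A$ be any other atom. If $\mathbf R$ has an applicable rule about $A$, both sequences have the same top rules about $A$. So assume that it has none.

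If $A$ is uncontested, both sequences have the same applicable rules about $A$. These share their head, so their indices do not matter. If $A$ is contested and has level $0$ in $\mathbf P$, neither sequence has an applicable rule about it.

Otherwise, let $\Gamma$ be the group of $A$. The applicable rules of item (v) come from selections with a true body and $q(\rho)=\lfloor\sigma_\Gamma/k\rfloor$. Among these, $j(\rho)$ is greatest exactly for the selections of weight $\sigma_\Gamma$. Each of them contains a top rule of $\mathbf P$ about $A$, and each such rule belongs to one of them. So the top rules about $A$ from item (v) have exactly the heads of the top rules about $A$ in $\mathbf P$. Any further top rules about $A$ come from item (ii). These impose no further requirement, as they are true whenever $A$ or $\neg A$ is in $S$.

*Condition (F).* Given an order for $S$, list first the code words, then $S$, and finally the atoms $\mathit{ok}$. A rule of $\mathbf P$ used for a literal $L\in S$ about a contested atom is replaced by its version from item (ii), which is applicable because $\neg L\notin S$. Conversely, given an order for $\hat S$, delete the new literals. The body of each rule used for an old literal contains the body of a rule of $(\mathbf P,\mathbf R)$ with the same head.

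Thus $\mathbf Q$ is a condensation.

*New atoms.* Let $\nu=\log_3M$, so that $\nu\le\lambda+\log_3g+1$. Use $s=\lceil\nu+\log_3(1+\nu)\rceil+1$ code atoms per group. Then $3^s\ge3M(1+\nu)\ge M(s+1)$, so there are enough code words. Since $1+\nu\le3g(1+\lambda)$, each group has
$$s+1\;\le\;\nu+\log_3(1+\nu)+3\;\le\;\lambda+\log_3(1+\lambda)+2\log_3g+5\;\le\;\lambda+\delta$$
new atoms.

*Size.* We have $1+|B(\rho)|\le\prod_{r\in\rho}(1+|B(r)|)$. Summing over the selections of a group gives at most $(\|\mathbf P\|+1)^g$. A selection yields at most $g+M$ rules, each of size at most $(s+1)(1+|B(\rho)|)$. The remaining rules have total size $O(\|\mathbf P\|+bMs^2)$. Since $b$, $g$, $M$, and $s$ are bounded by polynomials in $m$ and $n$, the claim follows. ∎

### A.2 Proof of the Upper Bound in Theorem 6

Let $\mathcal H$ be the set of head atoms of $\mathbf P$, and let $X$ be a consistent set of facts over the other atoms. By Lemma 1, every answer set of $(\mathbf P,X)$ has the form $X\cup J$ for one of the at most $3^h$ interpretations $J$ over $\mathcal H$. Let $B_0(r)$ be the part of $B(r)$ that does not mention $\mathcal H$. Say that $J$ *enables* $r$ if the rest of $B(r)$ is true in $J$. Say that $J$ *exposes* $r$ if, in addition, $r$ has no head in $J$. Then $r$ is false in $X\cup J$ iff $J$ exposes $r$ and $B_0(r)$ is true in $X$.

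Consider a list of bodies with weights in $\{0,\dots,n\}$, always including the empty body with weight $0$. A *register* for this list consists of items (iii) and (iv) of Definition 3, with $n+1$ code words and with these bodies and weights in place of $B(\rho)$ and $q(\rho)$. It has $O(\log n)$ new atoms. As in A.1, once the truth values of the bodies are fixed, the register has exactly one answer set, whose code word represents the greatest weight of a true body.

The translation first guesses an interpretation $J_0$ over $\mathcal H$. For each $A\in\mathcal H$, it uses a new atom $u_A$ and the rules
$$A\leftarrow\mathit{not}\,\neg A,\mathit{not}\,u_A;\qquad\neg A\leftarrow\mathit{not}\,A,\mathit{not}\,u_A;\qquad u_A\leftarrow\mathit{not}\,A,\mathit{not}\,\neg A .$$
For each interpretation $J$ over $\mathcal H$, it has the following further parts.

1. For each literal $L$ over $\mathcal H$, a register lists $B_0(r)$ for the rules $r$ with head $L$ that $J$ enables, weighted by their indices. One more register does the same for constraints. These registers determine whether $X\cup J$ satisfies (C) and (T).

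2. For each $L\in J$, there is a new atom $L^J$. Each rule $r$ with head $L$ that $J$ enables yields a rule with head $L^J$. Its body consists of $B_0(r)$ and the atoms $L'^J$ for $L'\in B^+(r)\cap J$. All atoms $L^J$ are derived iff $X\cup J$ satisfies (F).

3. A register holds the greatest index $\alpha_J$ of a rule that is false in $X\cup J_0$ and true in $X\cup J$, or $0$ if there is none. For each $J'$ and each rule $r$ exposed by $J'$ but not by $J$, it lists $B_0(r)$ together with the body conditions expressing $J_0=J'$, weighted by the index of $r$. Symmetrically, a register holds the greatest index $\beta_J$ of a rule that is false in $X\cup J$ and true in $X\cup J_0$.

Each register, and each copy of part 2, depends only on $X$, on the guess, and on its own atoms. By the splitting theorem (Lifschitz & Turner, 1994), the program so far has exactly one answer set for each $X$ and $J_0$.

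Suppose that $X\cup J$ and $X\cup J_0$ are answer sets of $(\mathbf P,X)$. By Lemma 1, the former rejects a proper subset of the rules that the latter rejects iff $\alpha_J>\beta_J=0$. It is preferred to the latter iff $\alpha_J>\beta_J$. Hence $J_0$ and the values of the new atoms determine whether $X\cup J_0$ is a minimal answer set, and likewise whether it is strictly minimal. Add one constraint for each combination of these values that fails the respective test.

The number and size of these constraints are bounded in terms of $h$ and $n$. For fixed $h$ and $n$, all other parts have size $O(\|\mathbf P\|+1)$. The number of new atoms is $O(h\,3^h\log n)$. ∎
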